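# Deinterleaving of Renewal Process Mixtures without Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Markov renewal emitters send symbols from disjoint sub-alphabets, and a receiver keeps the order of the symbols but not their arrival times. We ask what has been lost. We prove that, among mixtures with at least two emitters, the order determines the partition of the alphabet, the transition matrices and every sojourn time distribution, up to the unit of time and the regrouping of Poisson emitters. The distributions may be arbitrary with finite mean, provided that one emitter has light tails. Earlier recovery results for sojourn times used either the arrival times or a reference known to be Poisson. In the discrete model of Pinsolle et al., one infinite symbol sequence gives the model exactly, even if an adversary reorders nearby pulses of different emitters. The loss lies in the sample size, which can be exponential in the longest sojourn time.

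## 1 Introduction

A receiver records a sequence $z=(z_i)$ of symbols from a finite alphabet $\mathcal A$. The alphabet is divided by an unknown partition $\Pi=\{A_e\}$ among independent emitters. Each emitter chooses its symbols by a Markov chain. After sending $a$, it waits for a random sojourn time with unknown law $q_a$. The receiver lists the pulses in their order of arrival, but it has no clock. The problem is to recover $\Pi$, the Markov chains and the laws $q_a$ from $z$ alone.

The question comes from the work of Pinsolle, Goudet, Enderli, Lamprier and Hao [1] on radar pulse trains, where a symbol is a frequency channel. They contrast two families of deinterleaving methods, according to whether the arrival times are used.

The first family models $z$ as an Interleaved Markov Process (IMP), in which a switch, independent of the components, selects the next emitter. The model is due to Batu, Guha and Kannan [2]. Seroussi, Szpankowski and Weinberger [3] studied its ambiguities, notably those caused by memoryless components, and gave a consistent scheme. Bao et al. [4] treat hidden Markov components. These methods need only the order, but their models contain no sojourn times.

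The second family models the timed pulse train as a mixture of renewal processes. For finitely many integer sojourn times, it is shown in [1] that the timed process determines the partition and that a penalized likelihood recovers it. That method outperforms IMP on synthetic renewal data. The comparison leaves open whether the order lacks the timing information, or whether IMP fails to extract it.

Timing has been recovered from order when a Poisson reference is available. Kingman [5] showed that the counts of an independent Poisson process between successive events determine the law of those events. Nurgalieva, Silva and Renner [6] reconstruct the waiting time law of a renewal clock from such counts. The counts are then mixed Poisson, so their generating function is directly a Laplace transform. In our problem no emitter has a known law, and we do not even know which symbols belong together.

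We show that unknown emitters are sufficient references for each other. Theorem 1 identifies the whole mixture from the law of $z$. Compared with [1], it removes the arrival times, the finite supports and the integer grid. Compared with [5, 6], it replaces the Poisson reference for a renewal clock by an unknown one. To our knowledge it is new even for two emitters with one symbol each. Theorem 2 reconstructs the model of [1] from one sequence, and Theorem 3 shows that doing without the times can be exponentially costly.

Section 2 gives the model and the uniqueness theorem, Section 3 the reconstruction, and Section 4 the lower bound. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Mixture of renewal processes

### 2.1 Markov renewal chains and their order law

A *mixture* $P$ consists of a partition $\Pi=\{A_e\}$ of $\mathcal A$, a stochastic matrix $(p_{ij})_{i,j\in A_e}$ for each emitter $e$, and a law $q_a$ on $(0,\infty)$ with finite mean for each symbol $a$. After sending $a$, the emitter draws a delay from $q_a$ and, independently, its next symbol from $(p_{aj})_j$. The emitters are independent. As in [1], all mixtures satisfy the following condition.

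**Assumption $(\mathcal P)$.** Every entry of every transition matrix is positive.

We allow two kinds of clock. With a *continuous clock*, each emitter is stationary on $\mathbb R$, and there are almost surely no ties. With a *discrete clock*, the sojourn times are multiples of some $\delta>0$ and each emitter is stationary on $\delta\mathbb Z$. Simultaneous pulses are then listed according to a fixed, possibly unknown, total order on $\mathcal A$.

The pulses of one symbol $a$ form a stationary renewal process. We write $\lambda_a$ for its intensity and $r_a$ for the law of its gaps, called the *return law*. For $B\subset\mathcal A$, the word $z[B]$ keeps only the symbols in $B$.

The *order law* $O(P)$ is the law of $z$ seen from a typical pulse, in the sense of Palm theory [7]. Explicitly, choose $a$ with probability proportional to $\lambda_a$, condition its emitter to send $a$ at time $0$, leave the other emitters stationary, and call this pulse $z_0$. When the mixture is ergodic, $O(P)$ is given by the word frequencies of almost every sequence.

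### 2.2 Two emitters as references for each other

Let $I$ be a half-open interval of length $t$, with $t\in\delta\mathbb Z$ for a discrete clock. Let $\nu_b(I)$ count the pulses $b$ in $I$, and let $T_m$ be a sum of $m$ independent variables of law $r_b$. The quantity $(\nu_b(I)-m)^+$ counts the pulses $b$ in $I$ whose $m$-th successor among the pulses $b$ is also in $I$. Campbell's formula gives

$$
\mathbb E(\nu_b(I)-m)^+=\lambda_b\int_I \mathbb P(u+T_m\in I)\,du=\lambda_b\,\mathbb E(t-T_m)^+ . \tag{1}
$$

On the grid the integral is $\delta$ times a sum, with the same value.

Now let $a\in A_e$ and $b\notin A_e$. Condition on $z_0=a$ and on the next $n$ symbols of $z[A_e]$ being $a$. This run lasts a time $S_n$ of law $q_a^{*n}$, independent of the pulses $b$. The pulses $b$ listed inside the run are those of a half-open interval of length $S_n$. Their number $\nu$ can be read from $z$, and

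$$
\mathbb E(\nu-m)^+=\lambda_b\,\mathbb E(S_n-T_m)^+ . \tag{2}
$$

The case $m=0$ gives $\lambda_b\mathbb ES_n$, and $\lambda_b\mathbb ET_m=m$. Since $|u|=2u^+-u$, the order law determines every $\lambda_b\,\mathbb E|S_n-T_m|$. Our main tool is that these numbers suffice.

Call a positive variable $X$, or its law, *light* if $\mathbb Ee^{\varepsilon X}<\infty$ for some $\varepsilon>0$.

**Proposition 1.** *Let $X,Y,X',Y'$ be strictly positive variables with finite means, at least one of them light. Let $S,T,S',T'$ be independent random walks from $0$ with these respective step laws. If*

$$
\mathbb E|S_n-T_m|=\mathbb E|S'_n-T'_m|\qquad\text{for all } n,m\ge0,
$$

*then $X'$ has the law of $X$ and $Y'$ has the law of $Y$.*

The exponential growth rates associated with this array relate the two Laplace transforms, as in the large deviations of counting processes [8]. They do so only up to a change of the Laplace variable. We recover that variable from the constant in front of the exponential, a prefactor of the kind found by Bahadur and Rao [9]. Kwaśnicki [10] proved a uniqueness theorem of a similar flavor for one walk, using the full laws of its positive parts.

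### 2.3 Uniqueness of the representation

An emitter is *Poisson* if its matrix has equal rows and all its sojourn laws are the same exponential law. Its symbols then form independent Poisson processes, so it can be split into one-symbol emitters without changing the pulse train. The *reduced form* of a mixture is obtained by making all these splits.

**Assumption $(\mathcal E)$.** At least one emitter has only light sojourn laws.

**Theorem 1.** *Let $P$ and $P'$ be mixtures over $\mathcal A$, each with at least two emitters and with either kind of clock. Suppose that $P$ satisfies $(\mathcal E)$ and that $O(P)=O(P')$. Then their reduced forms have the same partition, the same transition matrices, and the same sojourn laws up to one common scale factor.*

Rescaling time and splitting Poisson emitters do not change the order law, so both ambiguities are unavoidable. Two emitters are needed, because the order of a single emitter says nothing about its delays.

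Strictly positive sojourn times are also needed. Consider a Markov chain on $\{a,b\}$ whose two switching probabilities are positive and sum to less than $1$. It arises when $a$ is Poisson and $b$ comes in simultaneous geometric batches at Poisson times. It also arises with the roles exchanged.

Proposition 1 also shows that the timing information is of a kind that IMP does not model.

**Corollary 1.** *Let $P$ have at least two emitters and satisfy $(\mathcal E)$. Suppose that under $O(P)$ the sequence of emitter labels and the words $z[A_e]$ are mutually independent. Then all symbols of the same emitter have the same sojourn law.*

Thus, whenever a delay depends on the symbol, the IMP model is misspecified at the true partition, whatever memory its switch is given.

## 3 Deinterleaving Scheme

We now specialize to the model of [1], where more can be said.

**Assumption $(\mathcal K)$.** The clock is discrete with $\delta=1$, each $q_a$ has finite support $K^a$, and $\gcd\bigcup_{a\in A_e}K^a=1$ for every emitter $e$.

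Let $L$ bound the sojourn times, and put $G_a(s)=\sum_kq_a(k)s^k$. In this section the emitters start from arbitrary states, a state being the last symbol and the time since it was sent.

### 3.1 Reconstruction from one sequence

A receiver need not resolve ties by a fixed rule. A *$\Delta$-listing* is any enumeration of the pulses that respects the order within each emitter, and the order of any two pulses more than $\Delta$ apart. It may be chosen by an adversary who sees the whole pulse train.

**Algorithm 1** (input: an infinite word $z$).

1. Call $B\subset\mathcal A$ *unavoidable* if, for some $\ell$, every block of $\ell$ consecutive symbols of $z$ meets $B$. Let the $A_e$ be the minimal unavoidable sets.
2. Let $p_{ij}$ be the limiting transition frequencies in $z[A_e]$.
3. For $a\in A_e$ and $b\in A_f$ with $e\neq f$, let $W_{ab}(n,m)$ be the upper density of the positions in $z[A_e\cup A_f]$ at which the next $n+m$ symbols consist of $n$ letters $a$ and $m$ letters $b$. For $x>0$, put
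$$
\Gamma_{ab}(x)=\inf\Big\{y>0:\ \sum_{n,m}W_{ab}(n,m)\,(p_{aa}x)^{-n}(p_{bb}y)^{-m}<\infty\Big\}.
$$
4. Return finitely supported laws on the positive integers, whose supports have overall gcd $1$, such that $\Gamma_{ab}(G_a(s))=G_b(1/s)$ for all these pairs and all $s>0$.

**Theorem 2.** *Let $P$ have at least two emitters and satisfy $(\mathcal K)$. Almost surely, for every $\Delta\ge0$ and every $\Delta$-listing $z$, step 4 has a unique solution, and Algorithm 1 returns exactly the partition, the matrices and the sojourn laws of $P$.*

The procedure is not told $L$, $\Delta$ or the number of emitters. Step 1 is easy here because the sojourn times are bounded. The substance is in steps 3 and 4.

### 3.2 Finite samples

Suppose that ties follow a fixed order, that $L$ is known, and that $N$ symbols are observed. Apply step 1 with $\ell=\lceil\log\log N\rceil$, and step 2 with empirical frequencies. Complete these estimates to a mixture $Q$ by choosing laws on $\{1,\dots,L\}$ and a tie order that minimize

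$$
\sum_w(2|\mathcal A|)^{-|w|}\,\big|f_N(w)-O(Q)(w)\big|. \tag{3}
$$

The sum is over finite words, and $f_N(w)$ is the empirical frequency of $w$. The output is arbitrary if the first two steps do not give a partition and positive matrices.

**Proposition 2.** *Under the hypotheses of Theorem 2, almost surely the estimated partition is eventually correct and the estimated matrices converge to the true ones. The estimated sojourn laws converge weakly to the true ones, once both families are rescaled so that their means sum to $1$.*

## 4 The cost of discarding the arrival times

The preceding results are asymptotic. At finite sample sizes the times can matter a great deal.

**Theorem 3.** *For every $L\ge2$ there are two pairs $(P,P')$ of mixtures on $\{a,b\}$, with specified initial states, satisfying $(\mathcal K)$ with sojourn times at most $L$, such that:*

- *in the first pair, both mixtures have two emitters, and $q_a$ and $q'_a$ are at total variation distance $1/2$;*
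- *in the second pair, $P$ has two emitters and $P'$ has one.*

*In each pair, $O(L\log(1/\varepsilon))$ timed pulses distinguish $P$ from $P'$ with error probability at most $\varepsilon\le 1/4$. The laws of the first $N$ symbols are within total variation distance $3N2^{-L}$.*

A test that uses only the order, and errs with probability at most $1/4$ under both mixtures, therefore needs $N\ge2^L/6$.

## 5 Discussion and Perspectives

With two or more emitters, the order of arrival identifies a renewal mixture up to the unit of time and Poisson regrouping. In the model of [1], it identifies the mixture exactly. The arrival times contribute statistical efficiency, and the gain can be exponential.

Two questions remain open. We do not know whether $(\mathcal E)$ can be removed, since our proof needs it for the convergence of a generating function. We also give no upper bound to match Theorem 3 and no efficient implementation. Algorithm 1 relies on rare events, whereas a practical method might fit (2) for small $n$ and $m$.

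## Appendix

Throughout, a prime refers to a second model and never to a derivative.

## A Proof of Proposition 1

Fix a pair $(X,Y)$. For $x>1$, define $\theta(x)>0$ by $x\,\mathbb Ee^{-\theta(x)X}=1$. Since $X>0$, the function $\theta$ is an increasing real-analytic bijection from $(1,\infty)$ to $(0,\infty)$. Put

$$
M(\theta)=\mathbb Ee^{\theta Y},\qquad k_m(x)=\sum_{n\ge0}x^n\,\mathbb E(T_m-S_n)^+ ,
$$

where both may be infinite. Let $d$ be the largest positive number such that $X,Y\in d\mathbb Z$ almost surely, with $d=0$ if there is none. For $\theta\ne0$, put

$$
g_d(\theta)=\tfrac d2\coth\tfrac{d\theta}2\quad(d>0),\qquad g_0(\theta)=1/\theta .
$$

The function $g_d$ has a simple pole at $0$, is injective on each half-line, and tends to $\pm d/2$ at $\pm\infty$.

**Proposition 3.** *We have $k_1(x)<\infty$ if and only if $M(\theta(x))<\infty$. In that case*

$$
\lim_{m\to\infty}k_m(x)^{1/m}=M(\theta(x)),\qquad
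\lim_{N\to\infty}\frac1N\sum_{m=1}^N\frac{k_m(x)}{M(\theta(x))^m}=-x\,\frac{\partial}{\partial x}\,g_d(\theta(x)).
$$

*Proof.* Write $\theta=\theta(x)$. Let $\tilde S$ be the walk with step law $xe^{-\theta u}\,\mathbb P(X\in du)$, and let $\tilde\mu$ be the mean of this law. Differentiating the equation that defines $\theta$ gives $1/\tilde\mu=x\,\partial\theta/\partial x$. With $h(u)=u^+e^{-\theta u}$, the change of measure gives

$$
k_m(x)=\mathbb E\big[e^{\theta T_m}V(T_m)\big],\qquad V(t)=\sum_{n\ge0}\mathbb E\,h(t-\tilde S_n).
$$

The function $h$ is directly Riemann integrable, so $V$ is bounded. The renewal theorem [11, XI.1] gives $V(t)-v(t)\to0$ as $t\to\infty$, where

$$
v(t)=\frac1{\tilde\mu}\int h\quad\text{if $X$ is non-arithmetic},\qquad
v(t)=\frac\sigma{\tilde\mu}\sum_{j\in\mathbb Z}h(t-j\sigma)\quad\text{if $X$ has span $\sigma$}.
$$

In the second case the convergence holds along all real $t$. Indeed, $V(t)=\sum_ju_jh(t-j\sigma)$, where the renewal masses $u_j$ tend to $\sigma/\tilde\mu$. In both cases $v$ is continuous, periodic and positive. Hence $V$ lies between two positive constants for large $t$, which proves the first assertion.

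Suppose that $M(\theta)<\infty$, and let $\tilde T$ have step law $e^{\theta u}\,\mathbb P(Y\in du)/M(\theta)$. Since $\tilde T_m\to\infty$,

$$
k_m(x)/M(\theta)^m=\mathbb EV(\tilde T_m)=\mathbb Ev(\tilde T_m)+o(1).
$$

This gives the first limit.

For the second, suppose first that $X$ has span $\sigma$. For a character $\chi$ of $\mathbb R/\sigma\mathbb Z$, we have $\mathbb E\chi(\tilde T_m)=(\mathbb E\chi(\tilde T_1))^m$. The Cesàro limit of this sequence is $1$ if $\chi(Y)=1$ almost surely, and $0$ otherwise. The averaged laws of $\tilde T_m$ modulo $\sigma$ therefore converge to the uniform law on the closed subgroup generated by the support of $Y$. This subgroup is $d\mathbb Z/\sigma\mathbb Z$ if $d>0$, and the whole circle if $d=0$. The Cesàro limit of $\mathbb Ev(\tilde T_m)$ is accordingly

$$
\frac d{\tilde\mu}\sum_{j}h(jd)=\frac{d^2}{4\tilde\mu\sinh^2(d\theta/2)}\quad(d>0),\qquad
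\frac1{\tilde\mu}\int h=\frac1{\tilde\mu\theta^2}\quad(d=0).
$$

If $X$ is non-arithmetic, then $d=0$ and the last value is immediate. In every case the limit is $-\tilde\mu^{-1}\,\partial g_d/\partial\theta$, as claimed. ∎

*Proof of Proposition 1.* By symmetry, assume that $Y$ is light. The cases $n=0$ and $m=0$ show that the means agree, so $k_m=k'_m$ for all $m$. On some interval $(1,x_1)$ we have $M(\theta(x))<\infty$. There, Proposition 3 applies to both pairs and gives a constant $C$ such that

$$
M(\theta(x))=M'(\theta'(x)),\qquad g_d(\theta(x))-g_{d'}(\theta'(x))=C. \tag{4}
$$

In particular $Y'$ is light. The second identity extends analytically to all $x>1$. Letting $x\to\infty$ gives

$$
C=(d-d')/2 .
$$

Let $\eta$ and $\eta'$ be the inverse functions of $M$ and $M'$. They are real-analytic on some interval $(0,y_1)$ with $y_1>1$, and their only zero is a simple one at $1$. They tend to $-\infty$ at $0$, because $Y,Y'>0$. By (4),

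$$
g_d(\eta(y))-g_{d'}(\eta'(y))=C
$$

for $y$ slightly larger than $1$. After multiplication by $y-1$, both sides are analytic on $(0,y_1)$, so the identity also holds on $(0,1)$. Letting $y\to0$ gives

$$
C=-(d-d')/2 .
$$

Hence $C=0$ and $d=d'$. By injectivity of $g_d$, we get $\theta=\theta'$ on $(1,\infty)$ and $\eta=\eta'$ on $(0,1)$. Thus $X$ and $X'$ have the same Laplace transform, and so do $Y$ and $Y'$. ∎

## B Proof of Theorem 1

### B.1 Two auxiliary results

If $a$ and $b$ belong to one emitter, then $z[\{a,b\}]$ is a Markov chain, and by $(\mathcal P)$ its four transition probabilities are positive. We first determine when two emitters can imitate this. Write $\alpha$ and $\beta$ for the probabilities of $a\to b$ and $b\to a$.

**Proposition 4.** *Let $a$ and $b$ belong to different emitters, and suppose that $z[\{a,b\}]$ is a Markov chain with $0<\alpha,\beta<1$. Then one of the following holds.*

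1. *Both $r_a$ and $r_b$ are exponential.*
2. *They are geometric on the same set $\{d,2d,\dots\}$, with success probabilities $\rho_a,\rho_b\in(0,1)$, and $\alpha+\beta>1$.*

*Proof.* Use the notation of Appendix A with $X\sim r_a$ and $Y\sim r_b$, and let $\mu=\mathbb EX$. Given $z_0=b$, let $\nu_m$ count the letters $a$ before the $m$-th next $b$. It is a sum of $m$ independent copies of $\nu_1$, and $1<\mathbb Ex^{\nu_1}<\infty$ for $x>1$ close to $1$. Identity (1), applied to the pulses $a$, gives

$$
k_m(x)=\mu\,\mathbb E\sum_{n\ge0}x^n(\nu_m-n)^+
=\mu\,\mathbb E\,\frac{x^{\nu_m+1}-(\nu_m+1)x+\nu_m}{(x-1)^2}
\sim\frac{\mu x}{(x-1)^2}\,(\mathbb Ex^{\nu_1})^m .
$$

By Proposition 3, $g_d(\theta(x))-\mu/(x-1)$ is constant near $1$, hence on $(1,\infty)$. Letting $x\to\infty$ shows that the constant is $d/2$. Solving for $x=1/\mathbb Ee^{-\theta X}$ gives

$$
x=1+\mu\theta\quad(d=0),\qquad x=1+\mu(e^{d\theta}-1)/d\quad(d>0).
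$$

These are the exponential and geometric laws. The same argument applies to $Y$, with the same $d$.

In the geometric case, each symbol occupies the slots of a coset of $d\mathbb Z$ by independent Bernoulli trials. The slots of $a$ and $b$ alternate in the listing, whatever the cosets. Since $aa$ and $bb$ both occur, $\rho_a,\rho_b<1$. Finally,

$$
\alpha+\beta=\frac{\rho_a+\rho_b}{\rho_a+\rho_b-\rho_a\rho_b}>1.\qquad ∎
$$

Now assume $O(P)=O(P')$. The order law gives the relative intensities, so after rescaling $P'$ we have $\lambda_a=\lambda'_a$ for all $a$.

For $a\in B\subset\mathcal A$, an *$a$-excursion of $B$* consists of the duration and the word of $z[B]$ between two successive pulses $a$. Given $z_0=a$, the excursions are i.i.d. when $B$ lies within one emitter. They are also i.i.d. when $B=\{a,b\}$ is as in case 2 of Proposition 4.

**Proposition 5.** *Suppose that in both mixtures the $a$-excursions of $B$ are i.i.d. and the emitter of $c$ has no symbol in $B$. Let $X$ and $X'$ be the durations of an excursion in $P$ and $P'$, conditioned on its word lying in a given set of positive probability. If one of $X,X',r_c,r'_c$ is light, then $X$ and $X'$ have the same law.*

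*Proof.* Condition on $z_0=a$ and on the first $n$ excursion words lying in the given set. The law of the number of letters $c$ within these excursions is determined by the order law. Their total duration is a sum of $n$ independent copies of $X$, or of $X'$, and is independent of the pulses $c$. So (2) holds in both mixtures with $c$ in place of $b$, and Proposition 1 applies. ∎

### B.2 Comparison of the two mixtures

Replace $P$ and $P'$ by their reduced forms, which preserves all the hypotheses. Call a pair of symbols *discordant* if one mixture puts them in the same emitter and the other separates them. Proposition 4 applies to such a pair in the mixture that separates it. Steps 1 and 2 do not use $(\mathcal E)$, so they are symmetric in $P$ and $P'$.

**Step 1. Every discordant pair falls in the exponential case.**

Suppose instead that $a,b$ are together in $P$, and are separated and geometric on $\{d,2d,\dots\}$ in $P'$. Since $P$ has at least two emitters, we can choose $c$ outside the emitter of $a,b$ in $P$.

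*First case: in $P'$, the emitter of $c$ contains neither $a$ nor $b$.* Apply Proposition 5 with $B=\{a,b\}$. This is allowed because the conditioned durations in $P'$ are light.

An $a$-excursion without $b$ has essential minimum duration $d$ in $P'$. In $P$ this minimum is $\min\operatorname{supp}q_a$, because $p_{aa}>0$. Hence $\min\operatorname{supp}q_a=d$, and likewise $\min\operatorname{supp}q_b=d$. An $a$-excursion with exactly one $b$ therefore lasts at least $2d$ in $P$. In $P'$ it lasts $d$ with positive probability. This contradicts Proposition 5.

*Second case: in $P'$, the symbol $c$ shares an emitter with one of them, say $a$.* The symbols $b$ and $c$ are separated in both mixtures, so Proposition 5 with $B=\{b\}$ gives $r_b=r'_b$.

If a return law is carried by a lattice, so are all the sojourn laws of its emitter, as the paths $bb$ and $bib$ show. Thus $r_a$ is not exponential. The pair $\{a,c\}$ is discordant, so in $P$ both symbols are geometric on some set $\{d_1,2d_1,\dots\}$. All sojourn times of the emitter of $a$ in $P$ are then multiples of $d_1$.

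Given $z_0=a$, let $\tau$ be the time of the next $a$, and let $\nu_b,\nu_c$ count the letters $b,c$ before it. For $0\le x\le1$, put

$$
H_k(x)=\mathbb E\big[x^{\nu_c};\ \nu_b=k\big],\qquad D=H_0H_2-H_1^2 .
$$

These functions depend only on the order law. We compute $D$ in each mixture.

In $P$, given the emitter of $a$ and $b$, the count $\nu_c$ is binomial with parameters $\tau/d_1$ and $\rho_c$. Hence

$$
H_k=\mathbb E\big[v^{\tau/d_1};\ \nu_b=k\big],\qquad v=1-\rho_c+\rho_cx .
$$

On the event $\nu_b=k$ we have $\tau\ge(k+1)d_1$. So $D$ is a power series in $v$, convergent for $|v|\le1$ and divisible by $v^4$.

In $P'$, given the emitter of $a$ and $c$, the count $\nu_b$ is binomial with parameters $\tau/d$ and $\rho_b$. Put $u=1-\rho_b+\rho_by$. Cutting the excursion at its pulses $c$ gives

$$
\sum_ky^kH_k(x)=\mathbb E'\big[u^{\tau/d}x^{\nu_c}\big]=F_0(y)+\frac{F_1(y)\,x}{1-F_2(y)\,x}.
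$$

Here $F_0$ accounts for the excursions without $c$, $F_1$ for the first and last pieces, and $F_2$ for a piece from $c$ to $c$ that avoids $a$. All three are analytic near $0$, and $0\le F_2(0)<1$. With $\xi=x/(1-F_2(0)x)$, the right side equals

$$
F_0(y)+\frac{F_1(y)\,\xi}{1-(F_2(y)-F_2(0))\,\xi}.
$$

Thus $H_k$ is a polynomial in $\xi$ of degree at most $k+1$. Its coefficient of $\xi^{k+1}$ is $F_1(0)\kappa^k$, where $\kappa$ is the derivative of $F_2$ at $0$. The terms in $\xi^4$ cancel in $D$, so $D$ has degree at most $3$ in $\xi$.

The two expressions for $D$ agree on $(0,1)$. By analytic continuation, they agree on the whole interval where $-1<v<1$. There $\xi$ is an analytic function of $x$ with positive derivative. The polynomial therefore has a zero of order at least $4$, and so vanishes identically. However,

$$
D(1)=(1-\alpha)\,\alpha(1-\beta)\beta-(\alpha\beta)^2=\alpha\beta(1-\alpha-\beta),
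$$

which is nonzero by Proposition 4. This contradiction completes Step 1.

**Step 2. The partitions agree.**

Otherwise, by symmetry, some $A\in\Pi$ meets at least two blocks of $\Pi'$. We show that $A$ is a Poisson emitter of $P$, which is impossible in reduced form.

Every $a\in A$ has a discordant partner in $A$, so $r'_a$ is exponential. Choose $c\notin A$. If $P'$ also separates $a$ from $c$, Proposition 5 gives $r_a=r'_a$. If not, the pair $\{a,c\}$ is discordant and Step 1 applies. Either way, $r_a$ is exponential with rate $\lambda_a$.

Next, let $B$ be a nonempty intersection of $A$ with a block of $\Pi'$, and let $b\in A\setminus B$. According to $P$, the word $z[B\cup\{b\}]$ is a Markov chain with a positive matrix $(\pi_{ij})$. According to $P'$, the pulses $b$ are Poisson and independent of the pulses of $B$. Given $z_0=i\in B$, let $\tau$ and $J$ be the time and the symbol of the next pulse of $B$. Computing in both ways the generating function of the number of intervening letters $b$, we get

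$$
\mathbb E'\big[e^{-\lambda_b(1-x)\tau};\ J=j\big]=\pi_{ij}+\frac{\pi_{ib}\,\pi_{bj}\,x}{1-\pi_{bb}\,x}.
$$

This identity extends analytically to all $x<1$. Letting $x\to-\infty$ gives $\pi_{ij}\pi_{bb}=\pi_{ib}\pi_{bj}$. The rows of the matrix are therefore proportional, and hence all equal to one vector $(\pi_j)$. The right side becomes $\pi_j/(1-\pi_bx)$. It follows that in $P'$ the pulses of $B$ form a Poisson process with i.i.d. marks.

The different sets $B$ are independent in $P'$, so $z[A]$ is i.i.d. In $P$, therefore, $p_{ij}=p_j$ for $i,j\in A$.

Finally, let $\varphi_a(s)$ and $R_a(s)$ be the Laplace transforms of $q_a$ and $r_a$. Put $\Phi=\sum_{a\in A}p_a\varphi_a$ and $\Lambda=\sum_{a\in A}\lambda_a$. Summing over the paths from $a$ to $a$ gives $R_a=p_a\varphi_a/(1-\Phi+p_a\varphi_a)$. Since $r_a$ is exponential with rate $\lambda_a=\Lambda p_a$,

$$
\frac{p_a\varphi_a}{1-\Phi}=\frac{R_a}{1-R_a}=\frac{\Lambda p_a}s .
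$$

All the $\varphi_a$ are thus equal, and their common value is $\Lambda/(\Lambda+s)$. So $A$ is a Poisson emitter, and this contradiction proves $\Pi=\Pi'$.

**Step 3. The parameters agree.**

The transition matrices are those of the words $z[A_e]$. Let $e_0$ be the emitter given by $(\mathcal E)$. Its return laws are light, since its sojourn laws are light and the number of steps in a return has a geometric tail.

For $a\in A_e$, choose $c\notin A_e$, with $c\in A_{e_0}$ if $e\ne e_0$. Then $q_a$ or $r_c$ is light. Apply Proposition 5 with $B=A_e$, conditioning on the direct transition $a\to a$. This gives $q_a=q'_a$ and proves Theorem 1. ∎

### B.3 Proof of Corollary 1

Fix $e$ and choose $c$ as in Step 3. Given $z_0\in A_e$, count the letters $c$ before the $n$-th next symbol of $A_e$. This count is a function of the emitter labels and of the words of the other emitters. Its law, given that $z[A_e]$ starts with $n+1$ letters $a$, is therefore the same for every $a\in A_e$. By (2) and Proposition 1, so is $q_a$. ∎

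## C Proof of Theorem 2 and Proposition 2

As in [1], the state of one emitter is a finite irreducible Markov chain. It has a cycle of length $k$ for every $k\in K^a$ and every symbol $a$ of the emitter, so it is aperiodic by $(\mathcal K)$. The joint chain of all emitters is therefore irreducible.

Call a set of consecutive time slots a *window*. Almost surely, every pattern of pulses in a window occurs with its stationary frequency. We work on this event, which does not involve the listing.

Each emitter sends at most one pulse per slot, and at least one in any $L$ slots. Hence the position of a pulse in a $\Delta$-listing differs by a bounded amount from its position in a chronological listing. Below, $C$ denotes constants depending only on $L$, $\Delta$ and $|\mathcal A|$.

### C.1 The partition and the matrices

A set that contains some $A_e$ is unavoidable. Suppose that $B$ contains no $A_e$, and choose $a_e\in A_e\setminus B$ for each $e$. By $(\mathcal P)$, there are arbitrarily long windows in which every emitter $e$ sends only $a_e$. They give arbitrarily long blocks of $z$ that avoid $B$. So step 1 returns $\Pi$.

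The listing does not change $z[A_e]$, so step 2 returns the true matrices.

### C.2 The boundary of convergence

**Proposition 6.** *For all $s>0$, we have $\Gamma_{ab}(G_a(s))=G_b(1/s)$.*

*Proof.* Keep only the emitters of $a$ and $b$. Say that a block or a window has *type* $(n,m)$ if it holds $n$ pulses $a$, $m$ pulses $b$ and nothing else. Let $\omega^a_t(n)$ be the stationary probability that the emitter of $a$ sends exactly $n$ pulses in $t$ given slots, all equal to $a$. Windows of type $(n,m)$ occur at the rate

$$
w(n,m)=\sum_{t\ge1}\omega^a_t(n)\,\omega^b_t(m)
$$

per slot, and this sum has finitely many nonzero terms.

Removing boundedly many pulses near the ends of a long block leaves exactly the pulses of a window. Conversely, removing boundedly many pulses near the ends of a long window leaves a block. Both maps are at most $C$-to-one, because the endpoints move by a bounded amount. Positions and times are also comparable up to constants. Since upper density is subadditive, we obtain for $n+m>C$

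$$
W_{ab}(n,m)\le C\sum_{0\le i,j\le C}w(n-i,m-j),\qquad
w(n,m)\le C\sum_{0\le i,j\le C}W_{ab}(n-i,m-j),
$$

where terms with a negative argument are zero. The series in step 3 thus converges exactly when the same series with $w$ does.

Let $x=G_a(s)$, and let $\tilde S$ be the walk with step law $q_a(k)s^k/x$. Let $c_j$ be the probability that the first pulse of the emitter in a window is an $a$ in slot $j$. Then $c_1>0$. For $t\ge L$, with $S_n$ of law $q_a^{*n}$,

$$
\sum_n\omega_t^a(n)(p_{aa}x)^{-n}
=\frac1{p_{aa}}\sum_{j=1}^Lc_j\sum_{n\ge1}x^{-n}\,\mathbb P(S_{n-1}\le t-j<S_n)
=\frac1{p_{aa}}\sum_{j=1}^Lc_j\,\mathbb E\,s^{-\zeta(t-j)},
$$

where $\zeta(u)$ is the first value of $\tilde S$ above $u$. Since $u<\zeta(u)\le u+L$, this expression lies between two positive multiples of $s^{-t}$.

The same holds for $b$, with $y=G_b(\bar s)$. The series therefore converges exactly when $\sum_t(s\bar s)^{-t}$ does, that is, when $y>G_b(1/s)$. ∎

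### C.3 The curve determines the laws

We use Lüroth's theorem and its standard consequence for parametrized curves [12]. Every subfield of $\mathbb C(s)$ strictly containing $\mathbb C$ is generated over $\mathbb C$ by one rational function. Two birational parametrizations of the same curve differ by a Möbius transformation.

**Proposition 7.** *Let $G,H$ be generating polynomials of laws on the positive integers whose supports together have gcd $1$. Among such pairs, $(G,H)$ is determined by the set $\{(G(s),H(1/s)):s>0\}$.*

*Proof.* Write $\mathbb C(G(s),H(1/s))=\mathbb C(\phi)$ with $\phi$ rational. The function $G$ is a rational function of $\phi$, and its only pole is $\infty$. So $\infty$ is alone in its fiber under $\phi$. The same holds for $0$, by considering $H(1/s)$.

After composing $\phi$ with a Möbius transformation, its only zero is $0$ and its only pole is $\infty$. It is then a multiple of $s^k$ for some $k\ge1$. Every exponent of $G$ and $H$ is divisible by $k$, so $k=1$. Thus $s\mapsto(G(s),H(1/s))$ is a birational parametrization of the Zariski closure of the given set.

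A second pair $(G',H')$ with the same set differs from the first by a Möbius transformation of $s$. Comparing poles shows that this transformation fixes $0$ and $\infty$. Hence $G'(s)=G(\gamma s)$ and $H'(s)=H(s/\gamma)$ for some $\gamma\ne0$. The coefficients are nonnegative, so $\gamma^k>0$ for every exponent $k$ that occurs. The gcd condition gives $\gamma>0$, and $G(\gamma)=1$ gives $\gamma=1$. ∎

*Proof of Theorem 2.* By Proposition 6 and $(\mathcal K)$, the true laws solve step 4. Consider another solution. Dividing the sojourn times of a pair $a,b$ by their gcd does not change its curve. By Proposition 7, the two solutions agree up to scale on every pair of symbols from different emitters. These pairs form a connected graph on $\mathcal A$, so the scale factor is the same for all symbols. Both solutions have overall gcd $1$, so the factor is $1$. ∎

### C.4 Proof of Proposition 2

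A set containing some $A_e$ passes the test of step 1 for all large $N$. Suppose that $B$ contains no $A_e$, and choose $a_e$ as in C.1. The first $N$ symbols cover at least $N/|\mathcal A|-1$ slots. Divide these into windows of $L\ell$ slots.

Given the past, a window contains only the symbols $a_e$ with probability at least $(\min p_{ij})^{|\mathcal A|L\ell}$. For large $N$ this exceeds a fixed negative power of $\log N$. Such a window gives $\ell$ consecutive symbols outside $B$. The probability that there is no such window is summable in $N$. By the Borel–Cantelli lemma, the partition is eventually correct, and then the matrices converge.

The ergodic theorem gives $f_N(w)\to O(P)(w)$ for every $w$. Each $O(Q)(w)$ is continuous in the positive matrices and in the laws on $\{1,\dots,L\}$, and these laws range over a compact set. Evaluating (3) at the true laws and tie order shows that its minimum tends to $0$. Every limit point $Q$ of the minimizers therefore satisfies $O(Q)=O(P)$. By Theorem 1, its sojourn laws are the true ones up to a common scale. ∎

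## D Proof of Theorem 3

Every emitter sends a pulse at time $0$, the observation starts at time $1$, and ties list $b$ first. Let $q^*$ be the law of $\min(Z,L)$, where $\mathbb P(Z=k)=2^{-k}$ for $k\ge1$. Replacing an emitter with law $q^*$ by a Bernoulli$(1/2)$ process changes the law of the first $N$ symbols by at most $N2^{-L}$ in total variation. This follows by coupling its first $N$ gaps.

*First pair.* Both mixtures have the emitters $\{a\}$ and $\{b\}$, with $q_b=q^*$. The two laws for $a$ are

$$
q^\pm(k)=2^{-(L-1)}\binom{L-1}{k-1}\Big(1\pm\tfrac12(-1)^k\Big),\qquad 1\le k\le L .
$$

Their total variation distance is $1/2$, and a gap is even with probability $3/4$ or $1/4$ respectively. With arrival times, a majority vote on $O(\log(1/\varepsilon))$ gaps separates them. Each gap contains at most $L$ pulses $b$.

Now replace $b$ by a Bernoulli$(1/2)$ process. The numbers of letters $b$ in successive gaps of $a$ are then i.i.d., with generating function $G^\pm((1+x)/2)$. The first $N$ of these numbers determine the first $N$ symbols. We have

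$$
G^+\Big(\frac{1+x}2\Big)-G^-\Big(\frac{1+x}2\Big)=-\frac{1+x}2\Big(\frac{1-x}4\Big)^{L-1}.
$$

The absolute values of the coefficients on the right sum to at most $2^{-(L-1)}$. The two count laws are therefore within total variation distance $2^{-L}$. Adding the cost of the two replacements gives the bound $3N2^{-L}$.

*Second pair.* Let $P$ have the emitters $\{a\}$ and $\{b\}$, both with law $q^*$. Let $P'$ have the single emitter $\{a,b\}$, started from $a$, which sends one pulse per slot and changes symbol with probability $2/3$.

Two independent Bernoulli$(1/2)$ processes produce exactly this Markov chain of symbols. The laws of the first $N$ symbols are thus within total variation distance $2N2^{-L}$. In $P$, each slot holds two pulses with conditional probability at least $1/4$, while in $P'$ no slot does. With arrival times, $O(\log(1/\varepsilon))$ pulses therefore suffice. ∎
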